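\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\dem}{d^{EM}}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimality intervals for clustering by a counting argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of certifying that a clustering is close to every clustering that fits the data at least as well. For K-means, Meil\u{a} and Zhang obtain such a certificate from the value $\kappa$ of a semidefinite program. Their main theorem bounds the misclassification distance by $\eps=(K-\kappa)\pmax$ whenever $\eps\le\pmin$, where $\pmin$ and $\pmax$ are the smallest and largest relative cluster sizes. Its proof calls on a comparison theorem for distances between partitions, which was established by convex geometry. This paper gives a self-contained proof made of two lines of elementary inequalities. The proof yields the same bound whenever $\eps<\pmax$, so the smallest cluster plays no role. We also settle the one remaining case of the original hypothesis, $\eps=\pmin=\pmax$. There the bound holds unless the competing clustering merges two clusters and splits a third. This exception does occur, so the original statement needs a correction at that point. The argument applies equally to Normalized Cut partitioning.
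\end{abstract}

\section{Introduction}
\label{sec:intro}

Our subject is the validation of a clustering after it has been computed. An algorithm has returned a partition $\C$ of the data into $K$ clusters, and its loss looks low. Could a very different partition have a loss that is just as low?

The \emph{Sublevel Set (SS)} method of \citet{M18} and \citet{MZ} can rule this out without any model for the data. It searches a convex relaxation for the low-loss point that is least aligned with $\C$. If even that point is well aligned with $\C$, then every good clustering must resemble $\C$. The present paper gives a short proof of this last implication.

\subsection{Framing the problem}

\textbf{The statement.} Let $\kappa(\C)$ be the value of the SS problem for the K-means loss, and let $\dem$ be the fraction of points on which two clusterings disagree under the best matching of their labels. Both are defined in Section~\ref{sec:defs}. The main result of \citet[Theorem~4]{MZ} makes the following assertion.

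\medskip\noindent
\textbf{Stability Theorem ($*$)} \emph{Put $\eps=(K-\kappa(\C))\pmax$ and suppose that $\eps\le\pmin$. Then $\loss(\C')\le\loss(\C)$ implies $\dem(\C,\C')\le\eps$.}
\medskip

\noindent
A number $\eps$ for which this implication holds is called an \emph{optimality interval (OI)}.

\textbf{Where the difficulty lies.} The definition of $\kappa(\C)$ immediately bounds the Frobenius distance between the matrices that represent $\C$ and $\C'$. The work is to extract from this bound a one-to-one matching of the clusters with few errors. Meil\u{a} and Zhang do so by citing Theorem~9 of \citet{M12}.

We write the matching down directly. Each cluster of $\C'$ picks the cluster of $\C$ of which it holds the largest \emph{share}. The picked shares total at least $\kappa(\C)$, while the shares of any one cluster of $\C$ total only $1$. Hence, if $\kappa(\C)>K-1$, all $K$ clusters are picked, and the shares left over total at most $K-\kappa(\C)$. Multiplying by $\pmax$ gives the bound.

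Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:kmeans} states the resulting theorem, which contains ($*$) except when $\eps=\pmin=\pmax$. Section~\ref{sec:threshold} shows that ($*$) can fail in that case and determines exactly when. Section~\ref{sec:ncut} treats Normalized Cuts. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:discussion} draws some consequences. All proofs are in the Appendix, and they rely on no outside result.

\section{Preliminaries and definitions}
\label{sec:defs}

\paragraph{Clusterings and their matrices}
Throughout, a \emph{clustering} $\C=\{C_1,\dots,C_K\}$ is a partition of $[n]=\{1,\dots,n\}$ into exactly $K$ non-empty sets. We write $n_k=|C_k|$, $\pmin=\min_k n_k/n$ and $\pmax=\max_k n_k/n$. These symbols always refer to $\C$. For a second clustering $\C'$ we write $n'_l=|C'_l|$ and $n_{kl}=|C_k\cap C'_l|$. The matrix of $\C$ is
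\begin{equation}\label{eq:X}
X(\C)=\sum_{k=1}^K\frac{1}{n_k}\one_{C_k}\one_{C_k}^T,
\end{equation}
where $\one_S\in\R^n$ is the indicator vector of $S$. One reads off from \eqref{eq:X} that $X(\C)$ belongs to the compact convex set
\[
\X=\{Y\in\R^{n\times n}:\ Y=Y^T\succeq0,\ \ Y_{ij}\ge0,\ \ Y\one=\one,\ \ \trace Y=K\},
\]
which is the relaxation of \citet{PW}. The scalar product of two matrices is $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

\paragraph{The distance between clusterings}
The misclassification distance, also known as the earth mover's distance, is
\[
\dem(\C,\C')=\min_{\pi}\frac1n\sum_{k=1}^K\bigl(n_k-n_{k\pi(k)}\bigr),
\]
with the minimum taken over the permutations $\pi$ of $[K]$.

\paragraph{The loss and the Sublevel Set problem}
Given data $x_1,\dots,x_n\in\R^d$, let $\mu_k$ be the mean of the points in $C_k$ and let $D_{ij}=\|x_i-x_j\|^2$. Expanding around $\mu_k$ gives $\sum_{i,j\in C_k}D_{ij}=2n_k\sum_{i\in C_k}\|x_i-\mu_k\|^2$. The K-means loss is therefore
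\[
\loss(\C)=\frac1n\sum_{k=1}^K\sum_{i\in C_k}\|x_i-\mu_k\|^2=\frac1{2n}\langle D,X(\C)\rangle .
\]
The SS problem is the semidefinite program
\begin{equation}\label{eq:SS}
\kappa(\C)=\min_{Y\in\X}\ \langle X(\C),Y\rangle
\quad\text{s.t.}\quad \langle D,Y\rangle\le\langle D,X(\C)\rangle .
\end{equation}
Thus $X(\C')$ is feasible for \eqref{eq:SS} exactly when $\loss(\C')\le\loss(\C)$.

\section{Matching by shares: proving stability by counting}
\label{sec:main}

Call $r_{kl}=n_{kl}/n_k$ the \emph{share} of $C_k$ held by $C'_l$. The shares form a non-negative $K\times K$ table in which every row sums to $1$. Mark one largest entry in each column. The argument then has two steps.

Step 1: The scalar product $\langle X(\C),X(\C')\rangle$ is a sum of weighted averages of shares, one average per column. So it is at most the sum of the marked entries.

Step 2: Entries from $K-1$ rows cannot sum to more than $K-1$. So a scalar product above $K-1$ forces a mark in every row, and the marks form a matching.

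\subsection{Optimality intervals for K-means}
\label{sec:kmeans}

Carrying out these steps gives the main result.

\begin{thm}\label{thm:main}
Let $\kappa=\kappa(\C)$ and $\eps=(K-\kappa)\pmax$. Suppose that $\eps<\pmax$, or equivalently that $\kappa>K-1$. Then every clustering $\C'$ with $\loss(\C')\le\loss(\C)$ can be numbered so that
\begin{equation}\label{eq:main}
\dem(\C,\C')\ \le\ \pmax\sum_{k=1}^K\frac{|C_k\setminus C'_k|}{|C_k|}\ \le\ \eps .
\end{equation}
\end{thm}

The hypothesis $\eps\le\pmin$ of ($*$) implies $\eps<\pmax$ unless $\eps=\pmin=\pmax$. Outside that case, Theorem~\ref{thm:main} therefore proves ($*$) with the same constant. It also covers the new range $\pmin<\eps<\pmax$. For a user, the test becomes the following.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Input} Squared distances $D$ and a clustering $\C$ with $K$ clusters.
\begin{enumerate}
\item Compute the value $\kappa$ of \eqref{eq:SS}.
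\item \textbf{If} $\kappa>K-1$, \textbf{then} report the OI $\eps=(K-\kappa)\pmax$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{What happens at the threshold?}
\label{sec:threshold}

In the remaining case of ($*$), all clusters of $\C$ have the same size and $\kappa(\C)=K-1$ exactly. Call $\C'$ a \emph{merge-split} of $\C$ if it is obtained by merging two clusters of $\C$, splitting a third into two non-empty parts, and keeping the others. This requires $K\ge3$. Examining the case of equality in the proof of Theorem~\ref{thm:main} shows that merge-splits are the only obstruction.

\begin{prop}\label{prop:threshold}
Suppose that $\eps=(K-\kappa(\C))\pmax$ satisfies $\eps=\pmin=\pmax$, and let $\loss(\C')\le\loss(\C)$. If $\C'$ is not a merge-split of $\C$, then $\dem(\C,\C')\le\eps$. If it is, then $\eps<\dem(\C,\C')\le\frac32\eps$.
\end{prop}

Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:threshold} prove the conclusion of ($*$) in every instance in which it is true. One might hope that the semidefinite program excludes the second alternative. It does not, because every pair of clusterings is extremal for some data set.

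\begin{prop}\label{prop:realize}
For any clusterings $\C,\C'$ of $[n]$ there are distinct points $x_1,\dots,x_n\in\R^n$ for which $\loss(\C')=\loss(\C)$ and $\kappa(\C)=\langle X(\C),X(\C')\rangle$.
\end{prop}

\paragraph{A counterexample at the threshold}
Take $K=3$, $n=6$ and
\[
\C=\{\{1,2\},\{3,4\},\{5,6\}\},\qquad \C'=\{\{1,2,3,4\},\{5\},\{6\}\}.
\]
Each of the four non-empty sets $C_k\cap C'_l$ contributes $1/2$ to $\langle X(\C),X(\C')\rangle$. On the data of Proposition~\ref{prop:realize}, the two losses are equal, $\kappa(\C)=2$, and $\eps=\pmin=1/3$. Yet $\dem(\C,\C')=1/2=\frac32\eps$. Adding common clusters of size two extends the example to every $K\ge3$.

Hence ($*$), as printed, is false at the threshold. The same holds for the comparison theorem in the form quoted by \citet[Theorem~3]{MZ}. The example also shows that the inequality $\kappa>K-1$ in Theorem~\ref{thm:main} must be strict, and that the factor $3/2$ in Proposition~\ref{prop:threshold} is attained.

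\subsection{Optimality intervals for weighted data and Normalized Cuts}
\label{sec:ncut}

Give each point a weight $w_i>0$. Redefine $n_k$, $n'_l$ and $n_{kl}$ as the total weights of the corresponding sets, and normalize $\pmax$ and the distance by $\sum_i w_i$ in place of $n$. Denote the resulting distance by $\dem_w$. Let $X_w(\C)$ have entry $\sqrt{w_iw_j}/n_k$ when $i,j\in C_k$, and entry $0$ when $i$ and $j$ lie in different clusters.

\begin{thm}\label{thm:weighted}
If $\langle X_w(\C),X_w(\C')\rangle\ge\kappa>K-1$, then $\dem_w(\C,\C')\le(K-\kappa)\pmax$.
\end{thm}

For a graph with symmetric non-negative edge weights $W$ and positive degrees $w_i=\sum_jW_{ij}$, the Normalized Cut loss is
\[
\sum_{k=1}^K\frac1{n_k}\sum_{i\in C_k,\,j\notin C_k}W_{ij}=\langle L,X_w(\C)\rangle,
\qquad L=I-\diag(w)^{-1/2}\,W\diag(w)^{-1/2}.
\]
Define $\kappa$ as in \eqref{eq:SS}, with $L$ in place of $D$, with $X_w$ in place of $X$, and with any compact relaxation that contains all the matrices $X_w(\C')$. By Theorem~\ref{thm:weighted}, $(K-\kappa)\pmax$ is an OI as soon as $\kappa>K-1$. This recovers and extends Theorem~5 of \citet{MZ}, again apart from the case $\eps=\pmin=\pmax$.

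\section{Related work}
\label{sec:related}

\paragraph{Distribution free guarantees}
Optimality intervals for K-means were first obtained from spectral bounds by \citet{M06}. The SS method, problem \eqref{eq:SS}, the feasibility observation that starts our proof, and the radius $(K-\kappa)\pmax$ come from \citet{M18} and \citet{MZ}. What this paper adds is the direct passage from $\kappa$ to $\dem$, the wider range of validity, and the analysis of the threshold.

\paragraph{Comparing distances between partitions}
The expression of $\langle X(\C),X(\C')\rangle$ through the contingency table $[n_{kl}]$ is a classical $\chi^2$ statistic; see \citet{HA} and \citet{BJ}. \citet{M12} shows that the associated distance is locally equivalent to $\dem$. Her proofs are geometric. They treat the distances as concave functions of the joint distribution of the labels and study extreme points. Steps~1 and~2 replace that analysis for the direction needed here.

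The closest argument that we know of is due to \citet[Theorem~2.8]{Sinop}, who compares the spectral norm of $X(\C)-X(\C')$ with the error of the worst pair in a matching of the clusters, without restricting the cluster sizes. As we recall it, his proof also matches clusters by largest relative overlap and bounds an average of overlaps by their maximum, and we claim no novelty for that device. Applied here, his theorem bounds each term of the sum in \eqref{eq:main} by $K-\kappa$, which gives only $\dem\le K-\kappa$. The factor $\pmax$ comes from bounding the whole sum.

\citet[Lemma~9]{EGV} control the misclassification rate by the entrywise $\ell_1$ norm of $X(\C)-X(\C)X(\C')$. They construct the bijection in a separate lemma, and the ratio of the extreme cluster sizes enters their estimate.

\paragraph{Majority labels}
A common way to match two clusterings is to give each $C'_l$ its majority label, that is, to maximize $n_{kl}$ over $k$. The error of this rule is at most the Gini impurity, as in the comparison of the Bayes and nearest neighbor risks by \citet{CH}. One then argues that every label is used, since an unused label would turn a whole cluster into errors. A recent instance is in \citet[Appendix~D.3]{MF}. That last step needs the total error to be smaller than $\pmin$. Maximizing $n_{kl}/n_k$ gives every cluster of $\C$ the same total weight, which is why $\pmin$ disappears.

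\section{Discussion}
\label{sec:discussion}

\paragraph{Unequal clusters}
In their experiments, \citet{MZ} identify the condition $\eps\le\pmin$ as the chief limitation. They suspect, without proof, that some of the values they had to discard are valid OIs. The discarded entries of their Table~1 have means between $0.06$ and $0.28$, for nominal proportions $\pmin=0.1$ and $\pmax=0.4$. All these means are below the new threshold, and Theorem~\ref{thm:main} validates every individual run with $\eps<\pmax$. Moreover, \eqref{eq:main} protects small clusters: none can lose more than a fraction $K-\kappa$ of its points.

\paragraph{Other relaxations}
The proof of Theorem~\ref{thm:main} uses problem \eqref{eq:SS} only through the inequality $\kappa\le\langle X(\C),X(\C')\rangle$. It therefore applies to a linear programming relaxation, to a sublevel set at a higher loss, and to any certified lower bound on $\kappa(\C)$ that exceeds $K-1$.

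\paragraph{Tightness}
Take two clusters of equal size and exchange a fraction $t\in(0,1/2)$ of the points of each. On the data of Proposition~\ref{prop:realize}, $\eps=2t(1-t)<\pmax$ and $\dem=t$. The ratio $\dem/\eps$ tends to $1$ as $t\to1/2$. Hence the radius in Theorem~\ref{thm:main} cannot be reduced by a constant factor over its whole range.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.15700(2026)]{MF}
arXiv:2612.15700 (2026) Estimation and inference for matrix factor models with unknown loading groups. Preprint.

\bibitem[Bach and Jordan(2006)]{BJ}
Bach, F.~R. and Jordan, M.~I. (2006) Learning spectral clustering, with application to speech separation. \emph{Journal of Machine Learning Research}, \textbf{7}, 1963--2001.

\bibitem[Cover and Hart(1967)]{CH}
Cover, T.~M. and Hart, P.~E. (1967) Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, \textbf{13}, 21--27.

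\bibitem[Even et~al.(2024)]{EGV}
Even, B., Giraud, C. and Verzelen, N. (2024) Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

\bibitem[Hubert and Arabie(1985)]{HA}
Hubert, L. and Arabie, P. (1985) Comparing partitions. \emph{Journal of Classification}, \textbf{2}, 193--218.

\bibitem[Meil\u{a}(2006)]{M06}
Meil\u{a}, M. (2006) The uniqueness of a good optimum for K-means. In \emph{Proceedings of the 23rd International Conference on Machine Learning}.

\bibitem[Meil\u{a}(2012)]{M12}
Meil\u{a}, M. (2012) Local equivalences of distances between clusterings---a geometric perspective. \emph{Machine Learning}, \textbf{86}, 369--389.

\bibitem[Meil\u{a}(2018)]{M18}
Meil\u{a}, M. (2018) How to tell when a clustering is (approximately) correct using convex relaxations. In \emph{Advances in Neural Information Processing Systems 31}.

\bibitem[Meil\u{a} and Zhang(2021)]{MZ}
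Meil\u{a}, M. and Zhang, H. (2021) Distribution free optimality intervals for clustering. arXiv:2107.14442.

\bibitem[Peng and Wei(2007)]{PW}
Peng, J. and Wei, Y. (2007) Approximating K-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, \textbf{18}, 186--205.

\bibitem[Sinop(2015)]{Sinop}
Sinop, A.~K. (2015) How to round subspaces: a new spectral clustering algorithm. arXiv:1503.00827.

\end{thebibliography}

\appendix
\section*{Appendix: Proofs}

\paragraph{Proof of Theorem \ref{thm:main}}
Let $r_{kl}=n_{kl}/n_k$, and for each $l$ let $f(l)$ be an index $k$ that maximizes $r_{kl}$. Then
\begin{equation}\label{eq:chain}
\kappa\ \le\ \langle X(\C),X(\C')\rangle
\ =\ \sum_{l}\sum_{k}\frac{n_{kl}}{n'_l}\,r_{kl}
\ \le\ \sum_{l}r_{f(l)\,l}
\ \le\ |f([K])| .
\end{equation}
The first inequality holds because $X(\C')$ is feasible for \eqref{eq:SS}. The equality holds because each of the $n_{kl}^2$ ordered pairs in $C_k\cap C'_l$ contributes $1/(n_kn'_l)$. The second inequality holds because $\sum_k n_{kl}/n'_l=1$. The third holds because the $r_{f(l)\,l}$ occupy distinct positions in $|f([K])|$ rows, each of which is non-negative and sums to $1$.

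Since $\kappa>K-1$, the map $f$ is onto, and so it is a permutation. Number the clusters of $\C'$ so that $f$ is the identity. Then $\sum_k r_{kk}\ge\kappa$ by \eqref{eq:chain}, and
\begin{equation}\label{eq:finish}
\dem(\C,\C')\ \le\ \sum_k\frac{n_k}{n}(1-r_{kk})\ \le\ \pmax\sum_k(1-r_{kk})\ \le\ \pmax(K-\kappa).
\end{equation}
As $1-r_{kk}=|C_k\setminus C'_k|/|C_k|$, this is \eqref{eq:main}. \hfill$\Box$

\paragraph{Proof of Proposition \ref{prop:threshold}}
Here every $C_k$ has size $m=n/K$, and $\eps=m/n$ and $\kappa=K-1$. The chain \eqref{eq:chain} still holds. If $f$ is onto, \eqref{eq:finish} gives $\dem\le\eps$. Otherwise \eqref{eq:chain} holds with equality throughout. Then $f$ misses exactly one value $a$, takes one value $b$ twice, and takes each other value once. Equality in the third and second inequalities gives, respectively:
\begin{itemize}
\item[(i)] for $k\ne a$, the cluster $C_k$ meets only those $C'_l$ with $f(l)=k$;
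\item[(ii)] if $C'_l$ meets $C_a$, then $r_{al}=r_{f(l)\,l}$.
\end{itemize}

Suppose that $C_a$ meets some $C'_l$ with $f(l)=c\ne b$. Then $r_{cl}=1$ by (i), so $r_{al}=1$ by (ii), and $C'_l=C_a\cup C_c$. By (i), the two clusters mapped to $b$ partition $C_b$, and the remaining clusters are unchanged. Thus $\C'$ is a merge-split.

If there is no such $l$, the two clusters mapped to $b$ partition $C_a\cup C_b$, and the remaining clusters are unchanged. The two ways of matching them with $C_a$ and $C_b$ make $2m$ errors between them. One way makes at most $m$, so $\dem\le\eps$.

Finally, consider a merge-split in which the smaller part of the split cluster has $s$ points, so that $1\le s\le m/2$. Every matching loses at least $m$ points of the merged pair and at least $s$ points of the split cluster, and one matching loses exactly these. Hence $\dem=(m+s)/n\in(\eps,\frac32\eps]$. \hfill$\Box$

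\paragraph{Proof of Proposition \ref{prop:realize}}
Write $X=X(\C)$ and $X'=X(\C')$. The matrix $G=I+X+X'$ is positive definite, so it is the Gram matrix of $n$ distinct points of $\R^n$. For these points $D_{ij}=G_{ii}+G_{jj}-2G_{ij}$. Every $Y\in\X$ has unit row and column sums and trace $K$, so
\[
\langle D,Y\rangle=2\trace G-2K-2\langle X+X',Y\rangle .
\]
Since $\langle X,X\rangle=\langle X',X'\rangle=K$, the two clusterings have the same loss, and the constraint in \eqref{eq:SS} reads
\[
\langle X,Y\rangle+\langle X',Y\rangle\ \ge\ K+\langle X,X'\rangle .
\]
Because $Y$ is non-negative with unit row sums, $\langle X',Y\rangle=\sum_l\frac1{n'_l}\sum_{i,j\in C'_l}Y_{ij}\le K$. Thus every feasible $Y$ satisfies $\langle X,Y\rangle\ge\langle X,X'\rangle$, and the feasible point $Y=X'$ attains this value. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:weighted}}
An ordered pair $i,j\in C_k\cap C'_l$ now contributes $w_iw_j/(n_kn'_l)$ to the scalar product, and these contributions again sum to $n_{kl}^2/(n_kn'_l)$. The identities $\sum_kn_{kl}=n'_l$ and $\sum_ln_{kl}=n_k$ remain true for weights. Hence \eqref{eq:chain} holds for $X_w$, its first inequality being the hypothesis, and \eqref{eq:finish} follows with $\sum_iw_i$ in place of $n$. \hfill$\Box$

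\end{document}
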